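# Nearly Tight Block Size Bounds for the Block Count Sketch Kaczmarz Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block count sketch Kaczmarz (BCSK) algorithm of Wang and Zhang compresses a consistent system of full column rank $n$ to $d$ equations, and then projects onto the equations with the largest residuals. Its known convergence rate is linear in the block size $s$. We show that the worst-case rate becomes quadratic for large blocks. Fix the threshold parameter and $\gamma>0$, let $\kappa$ be the condition number, and suppose that $n\ge2$, $d\ge 10^5n^2$ and $nd^{\gamma}\le s\le c\sqrt{nd}$ for a small constant $c$. For every system, with probability at least $0.9$, each step with at least $s$ rows removes a fraction $\Omega(s^2/(\kappa^2nd\log d))$ of the squared error. Conversely, we construct systems on which, with probability at least $0.8$, some initial point makes every step use at least $s$ rows and remove only a fraction $O(s^2/(\kappa^2nd))$.

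**Keywords.** Kaczmarz, count sketch, greedy block, lower bound

## 1. Introduction

This paper concerns consistent linear systems

$$Ax=b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full column rank. We write $x_\star$ for the solution and $\kappa=\sigma_{\max}(A)/\sigma_{\min}(A)$. The Kaczmarz method [1] projects onto one equation at a time. Its block form [2] takes a set $\tau$ of equations and computes

$$x_{k+1}=x_k+A_\tau^\dagger(b_\tau-A_\tau x_k).$$

In 2020, Niu and Zheng [3] chose $\tau$ by thresholding the residuals divided by the row norms, and Zhang and Li [4] thresholded the residuals themselves. In 2021, Zhang and Li [5] ran a greedy Kaczmarz method on a count sketch of (1) with $d$ rows. In 2023, Wang and Zhang [6] combined the count sketch with residual thresholding in the BCSK algorithm. With threshold parameter $\alpha$ and sketch distortion $\varepsilon$, their Theorem 4.2 gives the factor

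$$1-\frac{\alpha|\tau_k|}{m-|\tau_{k-1}|}\cdot\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2\kappa^2} \tag{2}$$

for the squared error at step $k$. The denominator $m-|\tau_{k-1}|$ bounds the number of nonzero residuals, and the same proof allows $d$ in place of $m$.

In this work, we determine up to logarithmic factors how far the dependence of (2) on the block size can be improved. Suppose that $\alpha$ and the failure probability are fixed, that $n\ge 2$, and that $d\ge Cn^2$ for a large constant $C$. We show that the fraction of the squared error removed by a block of $s$ rows is, in the worst case,

$$\frac{1}{\kappa^2}\cdot\frac sd\quad\text{for } s\lesssim n,\qquad\qquad \frac1{\kappa^2}\cdot\frac{s^2}{nd}\quad\text{for } n\lesssim s\lesssim\sqrt{nd}, \tag{3}$$

where the values and the ranges are understood up to powers of $\log d$. In the same sense, two consecutive blocks cannot both exceed $\sqrt{nd}$. When $s\ge nd^\gamma$ for a fixed $\gamma>0$, our upper and lower bounds differ by a factor $O(\log d)$. The worst case in (3) ranges over all initial points. For $s\ge n$, we also prove a lower bound for an initial point fixed before the sketch is drawn, at the cost of a further factor $O(\log n)$.

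The quadratic rate arises because the sketch mixes other equations into the selected ones. As a result, a block of $s$ rows leaves only about $nd/s$ nonzero sketched residuals, rather than $d-s$. This fails without the sketch, and it also fails for the normalized rule of [3].

The closest earlier idea is the sampling lemma of Clarkson [7] (see also [8]). It implies that $s$ vectors drawn uniformly from $d$ vectors in $\mathbb R^n$ leave on average at most $nd/s$ outside their span. That lemma does not cover BCSK, whose blocks are chosen greedily from a single reused sketch. We handle these blocks with two standard techniques, switching (as in [9]) and sample compression (as in [10]). Rates that are superlinear in the block size were obtained by Dereziński and Rebrova [11] in a different setting, with fresh sketches of fewer than $n$ rows and a decaying spectrum.

Section 2 collects the definitions and a switching lemma. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives three further examples, and Section 6 concludes.

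## 2. Preliminaries

We write $A^{(i)}$ for the $i$th row of $A$, $\|w\|_0$ for the number of nonzero entries of $w$, and $[d]=\{1,\dots,d\}$. Arithmetic is exact, and constants are not optimized.

**Definition 2.1** ([5, 12]) Let the pairs $(h(j),\xi(j))$, $j\in[m]$, be independent and uniform on $[d]\times\{-1,1\}$. The count sketch matrix $\mathbf S\in\mathbb R^{d\times m}$ has the entry $\xi(j)$ in position $(h(j),j)$ and zeros elsewhere. We say that index $j$ lies in *bucket* $h(j)$, and we put $\widetilde A=\mathbf SA$.

**Lemma 2.2** ([13, 14]) Let $\varepsilon,\delta\in(0,1)$ and $d\ge(n^2+n)/(\delta\varepsilon^2)$. With probability at least $1-\delta$,

$$(1-\varepsilon)\|Ax\|_2\le\|\widetilde Ax\|_2\le(1+\varepsilon)\|Ax\|_2\qquad\text{for all }x\in\mathbb R^n.$$

**Definition 2.3** A nonempty set $\tau\subseteq[d]$ is a *greedy block* if $\tau=\{i:|\widetilde A^{(i)}x|\ge1\}$ for some $x\in\mathbb R^n$, called a *witness*. We denote by $\nu(\tau)$ the number of rows of $\widetilde A$ outside the row space of $\widetilde A_\tau$.

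The next lemma says that the large entries of one sketched vector are unlikely to avoid the support of another, however the two vectors are related.

**Lemma 2.4** Let $q\ge1$ and $\beta\ge30$ be integers, and let $y,w\in\mathbb R^m$ be fixed vectors with $\|w\|_0\ge 4d\ln d/(\beta\ln\beta)$. Put $T=\{i:|(\mathbf Sy)_i|\ge1\}$. Then

$$\mathbb P\big(|T|\ge64q\beta\ \text{ and }\ (\mathbf Sw)_T=0\big)\le2^{1-q}.$$

**Proof.** We may assume $64q\beta\le d$, since otherwise the event is empty. Let $J$ be the support of $w$, and put

$$N=|J|,\qquad t=32q\beta,\qquad K=\lfloor\beta N/d\rfloor.$$

Since $\beta N/d\ge4\ln d/\ln\beta\ge4$ and $t\le d$, we have

$$K\ge\frac{\beta N}{2d}\ge\frac{2\ln d}{\ln\beta},\qquad tN\ge32qKd,\qquad N\ge32qK. \tag{4}$$

Call a bucket *crowded* if it contains at least $K$ indices of $J$. By (4) and $2\mathrm e\le\sqrt\beta$,

$$\binom NKd^{-K}\le\Big(\frac{2\mathrm e}{\beta}\Big)^K\le\beta^{-K/2}\le\frac1d.$$

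A union bound over $t$ buckets and $t$ disjoint $K$-subsets of $J$ shows that there are $t$ or more crowded buckets with probability at most $\binom dtd^{-t}\le1/t!\le2^{-q}$.

It remains to bound the probability of the event $E$ that $(\mathbf Sw)_T=0$ and $T$ contains at least $t$ uncrowded buckets. Given $\mathbf S\in E$, we perform the following switching.

1. Choose a set $Q$ of $q$ uncrowded buckets of $T$.
2. Choose distinct indices $j_i\in J$, $i\in Q$, none of which lies in a bucket of $Q$.
3. Move each $j_i$ to bucket $i$, with a sign $\xi'$ such that $\xi'y_{j_i}(\mathbf Sy)_i\ge0$. Take $\xi'=1$ if $y_{j_i}=0$.

By (4), the number of switchings of $\mathbf S$ is at least $\binom tq(N-qK)^q\ge(tN/(2q))^q$.

Let $\mathbf S'$ be the result, and put

$$V(\mathbf S')=\{i:|(\mathbf S'y)_i|\ge1,\ (\mathbf S'w)_i\ne0\}.$$

For $i\in Q$ we have $|(\mathbf S'y)_i|\ge|(\mathbf Sy)_i|\ge1$ and $(\mathbf S'w)_i=\pm w_{j_i}\ne0$. Hence $Q\subseteq V(\mathbf S')$. Moreover, $V(\mathbf S)$ is empty and at most $2q$ buckets have changed, so $|V(\mathbf S')|\le2q$.

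We now count the switchings that lead to a given $\mathbf S'$. There are at most $4^q$ choices of $Q$. Each bucket of $Q$ contains at most $K$ indices of $J$, so there are at most $K^q$ choices of the moved indices. Their former buckets and signs can be chosen in at most $(2d)^q$ ways. All sketches are equally likely, so double counting and (4) give

$$\mathbb P(E)\le\frac{(8Kd)^q}{(tN/(2q))^q}=\Big(\frac{16qKd}{tN}\Big)^q\le2^{-q}.$$

Adding the two probabilities proves the lemma. □

## 3. The upper bound for the BCSK algorithm

Algorithm 1 states the BCSK method. As in the convergence proof of [6], the maximum runs over all sketched equations and the update uses the residual on the block. We write $e_k=x_k-x_\star$.

---

**Algorithm 1** The BCSK algorithm [6]

1. Input: $A$, $b$, $d$, $\alpha\in(0,1]$, $x_0$.
2. Draw $\mathbf S$, and form $\widetilde A=\mathbf SA$ and $\widetilde b=\mathbf Sb$.
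3. **for** $k=0,1,\dots$ **do**
   - (a) Put $r_k=\widetilde b-\widetilde Ax_k$, and stop if $r_k=0$.
   - (b) Put $\tau_k=\{i\in[d]:|r_k^{(i)}|^2\ge\alpha\|r_k\|_\infty^2\}$.
   - (c) Put $x_{k+1}=x_k+\widetilde A_{\tau_k}^\dagger(r_k)_{\tau_k}$.
4. **end for**

---

Every $\tau_k$ is a greedy block, with a multiple of $e_k$ as a witness. Theorem 3.1 controls all greedy blocks at once. For $d\ge2$ and $\delta\in(0,1)$, put

$$q=\big\lceil(2n+1)\log_2(2d)+\log_2(1/\delta)\big\rceil,\qquad\Lambda(s)=\frac{\ln d}{\ln(2+s/q)}.$$

For fixed $\delta$ we have $q=O(n\log d)$ and $\Lambda(s)=O(\log d)$. If also $s\ge nd^\gamma$ for a fixed $\gamma>0$, then $\Lambda(s)=O(1)$.

**Theorem 3.1** Let $A\in\mathbb R^{m\times n}$ be arbitrary. With probability at least $1-\delta$, every greedy block $\tau$ satisfies

$$|\tau|\cdot\nu(\tau)\le10^4\,q\,d\,\Lambda(|\tau|). \tag{5}$$

**Proof.** We describe each greedy block by at most $2n$ buckets and apply Lemma 2.4 to the other buckets.

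First, we make two choices that do not depend on the sketch. There are finitely many pairs consisting of a sketch and one of its greedy blocks. Hence there is $\rho\in(0,1)$ such that every such pair has a witness $x$ with $|\widetilde A^{(i)}x|\le\rho$ for all $i\notin\tau$. Also, for every subspace $U\subseteq\mathbb R^n$, we fix $z_U\in U$ such that $A^{(j)}z_U\ne0$ whenever $A^{(j)}$ does not vanish on $U$. This is possible because $U$ is not a finite union of proper subspaces.

A *certificate* is a triple $(B_1,c,B_2)$ with $B_1,B_2\in[d]^n$ and $c\in\{\pm1,\pm\rho\}^n$. There are $(2d)^{2n}$ certificates. Given the sketch, a certificate determines

$$\hat x=\widetilde A_{B_1}^\dagger c,\qquad U=\ker\widetilde A_{B_2}.$$

We claim that every greedy block $\tau$ has a certificate for which $\hat x$ is a witness and $U=\ker\widetilde A_\tau$. Take a witness $x$ as above, and consider the nonempty polyhedron

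$$\big\{x':\ \operatorname{sign}(\widetilde A^{(i)}x)\,\widetilde A^{(i)}x'\ge1\ \ (i\in\tau),\quad|\widetilde A^{(i)}x'|\le\rho\ \ (i\notin\tau)\big\}.$$

All its points are witnesses of $\tau$. A minimal face of a nonempty polyhedron is the full solution set of some of its constraints taken as equations [15, Theorem 8.4], and $n$ equations suffice. These equations give $B_1$ and $c$. For $B_2$, take indices of $\tau$ whose rows span the row space of $\widetilde A_\tau$. Repeating entries where necessary proves the claim.

Now fix a certificate and an integer $\beta$ with $30\le\beta\le d$. Let $B$ be the set of buckets occurring in $B_1$ or $B_2$, and condition on the rows of $\mathbf S$ indexed by $B$. This fixes $\hat x$, $U$ and the set $I=\{j:h(j)\notin B\}$. It therefore fixes

$$y=(A\hat x)_I,\qquad w=(Az_U)_I.$$

Conditionally, the submatrix $\mathbf S_0$ with rows $[d]\setminus B$ and columns $I$ is a count sketch with at most $d$ rows. Put $T=\{i\notin B:|(\mathbf S_0y)_i|\ge1\}$. By Lemma 2.4, the event

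$$\|w\|_0\ge\frac{4d\ln d}{\beta\ln\beta},\qquad|T|\ge64q\beta,\qquad(\mathbf S_0w)_T=0 \tag{6}$$

has probability at most $2^{1-q}$. The union of these events over all certificates and all $\beta$ has probability at most $(2d)^{2n+1}2^{-q}\le\delta$. Assume that none of them occurs.

Let $\tau$ be a greedy block and $s=|\tau|$. Since $2+s/q\le d^2$, we have $\Lambda(s)\ge1/2$. If $s<5000q$, then (5) follows from $\nu(\tau)\le d$.

Otherwise, put $\beta=\lfloor s/(65q)\rfloor$, so that

$$\beta\ge\frac{s}{68q}\ge\sqrt{2+s/q}\ge30.$$

For the certificate of $\tau$ we have $T=\tau\setminus B$, so $|T|\ge s-2n\ge64q\beta$. Also $(\mathbf S_0w)_T=0$, because $z_U\in\ker\widetilde A_\tau$. Hence the first inequality in (6) fails.

If $i\notin B$ and $\widetilde A^{(i)}$ is outside the row space of $\widetilde A_\tau$, then $\widetilde A^{(i)}$ does not vanish on $U$. Bucket $i$ then contains an index $j$ with $w_j\ne0$. It follows that

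$$\nu(\tau)\le2n+\|w\|_0\le2n+\frac{544\,qd\,\Lambda(s)}{s}.$$

Since $2ns\le qd\le2qd\Lambda(s)$, we obtain (5). □

The convergence rate follows from this estimate. Define the nondecreasing function

$$\phi(s)=\max\Big\{\frac sd,\ \frac{s^2}{s^2+10^4qd\Lambda(s)}\Big\}.$$

**Theorem 3.2** Let (1) be consistent with full column rank, let $\varepsilon,\delta\in(0,1)$, and let $d\ge(n^2+n)/(\delta\varepsilon^2)$. With probability at least $1-2\delta$, for all $x_0$ and all $\alpha\in(0,1]$, every step of Algorithm 1 satisfies

$$\|e_{k+1}\|_2^2\le\Big(1-\phi(|\tau_k|)\frac{(1-\varepsilon)^2}{(1+\varepsilon)^2\kappa^2}\Big)\|e_k\|_2^2. \tag{7}$$

Moreover, unless $x_{k+1}=x_\star$,

$$|\tau_{k+1}|\le\|r_{k+1}\|_0\le\frac{10^4qd\Lambda(|\tau_k|)}{|\tau_k|}. \tag{8}$$

**Proof.** Assume the conclusions of Lemma 2.2 and Theorem 3.1. Put $s=|\tau_k|$ and $\nu=\nu(\tau_k)$. The vector $\Delta=e_k-e_{k+1}$ is the orthogonal projection of $e_k$ onto the row space $R$ of $\widetilde A_{\tau_k}$. Every row of $\widetilde A$ in $R$ is orthogonal to $e_{k+1}$. Hence $\|r_{k+1}\|_0\le\nu$, which gives (8).

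The rows in $R$ satisfy $\widetilde A^{(i)}e_k=\widetilde A^{(i)}\Delta$. Each of the other $\nu$ rows was not selected, so its squared residual is at most

$$\frac1s\|\widetilde A_{\tau_k}e_k\|_2^2\le\frac1s\|\widetilde A\Delta\|_2^2.$$

Thus $\|\widetilde Ae_k\|_2^2\le(1+\nu/s)\|\widetilde A\Delta\|_2^2$, which leads to

$$\|\Delta\|_2^2\ge\frac{s}{s+\nu}\cdot\frac{\sigma_{\min}^2(\widetilde A)}{\sigma_{\max}^2(\widetilde A)}\|e_k\|_2^2.$$

By $\nu\le d-s$ and (5), we have $s/(s+\nu)\ge\phi(s)$. Now (7) follows from Lemma 2.2 and $\|e_{k+1}\|_2^2=\|e_k\|_2^2-\|\Delta\|_2^2$. □

## 4. The lower bound for the BCSK algorithm

Next, we show that (7) is nearly optimal. The construction uses many copies of the classical slow zigzag between two nearly parallel lines. Each copy has additional short rows that improve the conditioning but stay below the threshold. Their number is chosen so that, in most copies, the sketch does not mix them into a selected row.

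**Theorem 4.1** Let $n\ge2$, $s\ge1$ and $m\ge d\ge10^5n$ be integers, and let $\alpha\in(0,1]$ and $\kappa\ge1$. Put

$$\psi=\frac sd\max\Big\{1,\frac sn\Big\},\qquad L=\Big\lceil\frac{\ln d}{\ln(2+s/n)}\Big\rceil,\qquad\eta=\frac{10^5WL^2\psi}{\alpha},$$

where $W=1$ in part (a) and $W=\lceil\log_2(4n)\rceil$ in part (b). Assume $\eta<1$. In each part there is a deterministic matrix $A\in\mathbb R^{m\times n}$ with condition number $\kappa$ such that the following holds for any consistent right-hand side.

(a) With probability at least $4/5$, there is an initial point, depending on $\mathbf S$, for which Algorithm 1 never stops and, for all $k\ge0$,

$$s\le|\tau_k|\le4s,\qquad\|e_{k+1}\|_2^2\ge\Big(1-\frac{4\eta}{\kappa^2}\Big)\|e_k\|_2^2.$$

(b) If $s\ge n$, there is a deterministic initial point such that, with probability at least $4/5$, the inequality $\|e_k\|_2\le\|e_0\|_2/2$ holds only after at least $\kappa^2/(8\eta)$ steps with blocks of $s$ or more rows.

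**Proof.** *The matrix.* Put

$$g=\min\{s,\lfloor n/2\rfloor\},\quad p=2\lceil s/g\rceil,\quad\ell=\Big\lfloor\frac d{100gp}\Big\rfloor,\quad\theta=\frac{\sqrt\eta}\kappa,\quad\lambda^2=\frac2{\kappa^2}-2\theta^2.$$

Choose $g$ mutually orthogonal coordinate planes with orthonormal bases $(u_j,v_j)$. For each plane, the matrix $A$ has

- $p$ copies of each of the two *heavy rows* $p^{-1/2}(u_j\pm\theta v_j)^T$;
- $\ell$ copies of the *light row* $\lambda\ell^{-1/2}v_j^T$.

For each of the remaining $n-2g$ coordinate vectors $f$, it has one *filler row* $\sqrt2f^T$. Let $m_0$ be the number of rows listed so far. The other $m-m_0$ rows are zero, and we disregard them below.

In each plane, $A^TA$ equals $\operatorname{diag}(2,2/\kappa^2)$, and on the filler coordinates it equals $2I$. Hence the condition number is $\kappa$.

We have $2s\le gp\le4s$ and $p\le12\max\{1,s/n\}$. Also $s/d\le\psi<10^{-5}$, so $\ell\ge d/(500s)$ and $p/\ell\le6000\psi$. Consequently,

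$$pm_0\le2gp^2+gp\ell+pn\le96\psi d+\frac d{100}+12\max\{n,s\}\le\frac d{50}, \tag{9}$$

which in particular gives $m_0\le m$, and

$$\frac{4\alpha\theta^2}p\ge\frac{64WL^2}{\kappa^2\ell}. \tag{10}$$

*The sketch.* Call a plane *clean* if each of its heavy rows is alone in its bucket, and none of its light rows shares a bucket with a heavy row. By (9), a plane fails to be clean with probability at most

$$\frac{2pm_0}d+\frac{2gp\ell}d\le0.06.$$

By Markov's inequality, at least $g/2$ planes are clean, except with probability $0.12$.

Since $50p\ge2+s/n$, the probability that some bucket contains more than $L$ rows is at most

$$d\,(m_0/d)^{L+1}\le d\,(50p)^{-L-1}\le0.01.$$

From now on, assume that at least $g/2$ planes are clean and that every bucket contains at most $L$ rows.

*The motion in a clean plane.* Put

$$\mu=\frac{1-\theta^2}{1+\theta^2},\qquad z_{j,t}=\mu^t\big(v_j-(-1)^t\theta u_j\big).$$

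Then $0<\mu<1$ and $1-\mu^2\le4\theta^2$. Suppose that the error in plane $j$ is $z_{j,t}$. One heavy row has residual zero. The $p$ copies of the other, which we call *active*, have squared residual $4\theta^2\mu^{2t}/p$. Projection onto the active equation changes $z_{j,t}$ into $z_{j,t+1}$.

*Part (a).* Let $e_0$ be the sum of $z_{j,0}$ over the clean planes. Suppose that $e_k$ is the sum of $z_{j,k}$ over these planes. In a bucket without an active row of a clean plane, only light rows contribute to the residual. Its squared residual is therefore at most

$$\frac{L^2\lambda^2\mu^{2k}}\ell\le\frac{2L^2\mu^{2k}}{\kappa^2\ell}.$$

By (10), this is below the threshold. Hence $\tau_k$ consists exactly of the buckets of the active rows of the clean planes. Its size lies between $gp/2\ge s$ and $gp\le4s$, and $e_{k+1}$ is the sum of the $z_{j,k+1}$. By induction, $\|e_{k+1}\|_2^2=\mu^2\|e_k\|_2^2$ for all $k$, which proves (a).

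*Part (b).* Take $e_0=\sum_{j=1}^gz_{j,0}$. The planes that are not clean can now exchange error, and we must limit how much of it collects in one plane.

Since $s\ge n$, there is at most one filler row. It is alone in its bucket except with probability $m_0/d\le0.01$. In that case its coordinate of the error stays zero and its bucket is never selected.

Join two planes by an edge if a heavy row of one shares a bucket with a row of the other. For each potential edge, at most $4p(2p+\ell)$ pairs of rows can create it. If we choose one such pair for each edge of a tree with $W$ edges, the chosen pairs form a forest on the rows. They therefore all collide with probability $d^{-W}$. By Cayley's formula and (9), a component with more than $W$ planes exists with probability at most

$$\binom g{W+1}(W+1)^{W-1}\Big(\frac{4p(2p+\ell)}d\Big)^W\le\mathrm eg\Big(\frac{4\mathrm e\,pm_0}d\Big)^W\le\mathrm eg\,4^{-W}<0.05.$$

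All the exceptional events together have probability less than $1/5$. Assume that none occurs.

Fix $k$, and let $t$ be the number of blocks among $\tau_0,\dots,\tau_{k-1}$ with at least $s$ rows. Suppose that $t<1/(8\theta^2)$. Then $\mu^{2t}\ge1-4\theta^2t>1/2$. We prove the following two statements by induction on $i\le k$.

1. The squared norm of $e_i$ on each component is at most $2W$.
2. The error in every clean plane $j$ is $z_{j,t_i}$, where $t_i$ does not depend on $j$ and is at most the number of blocks with at least $s$ rows among $\tau_0,\dots,\tau_{i-1}$.

Both hold for $i=0$. Suppose that they hold for some $i<k$. By the first, a bucket containing only light rows has squared residual at most $4WL^2/(\kappa^2\ell)$. By the second and (10), the threshold $\alpha\|r_i\|_\infty^2$ is at least $32WL^2/(\kappa^2\ell)$. Thus every selected bucket contains a heavy row, and its row of $\widetilde A$ is supported on a single component.

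The projection therefore acts separately on the components, which preserves the first statement. Each clean plane is a component by itself. The active rows of all clean planes have equal absolute residuals, so either all of them are selected or none is. In the former case, $|\tau_i|\ge s$ and $t_{i+1}=t_i+1$. In the latter, $t_{i+1}=t_i$. This preserves the second statement.

At least half of the planes are clean, so

$$\|e_k\|_2^2\ge\tfrac12\mu^{2t}\|e_0\|_2^2>\tfrac14\|e_0\|_2^2.$$

Hence halving the error requires $t\ge1/(8\theta^2)=\kappa^2/(8\eta)$. □

Theorems 3.2 and 4.1 give (3). For blocks that exceed $n$ by a power of $d$, they take the following form.

**Corollary 4.2** Fix $\alpha\in(0,1]$ and $\gamma>0$. There are constants $c,C>0$, depending only on $\alpha$ and $\gamma$, such that the following holds whenever $n\ge2$, $m\ge d\ge10^5n^2$ and $nd^\gamma\le s\le c\sqrt{nd}$.

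(a) For every consistent system of full column rank, with probability at least $0.9$, every step with at least $s$ rows, from any initial point, removes at least the fraction $cs^2/(\kappa^2nd\ln d)$ of the squared error.

(b) For every $\kappa\ge1$, there is a system with condition number $\kappa$ for which, with probability at least $0.8$, some initial point produces an infinite run whose steps all have at least $s$ rows and remove at most the fraction $Cs^2/(\kappa^2nd)$.

**Proof.** For (a), use Theorem 3.2 with $\varepsilon=1/2$ and $\delta=1/20$, noting that $q=O(n\log d)$ and $\Lambda(s)=O(1)$. For (b), use Theorem 4.1(a). Here $L\le\lceil1/\gamma\rceil$, so $\eta<1$ when $c$ is small. □

**Remark 4.3** One can prescribe the block size by selecting the nonzero residuals whose modulus is at least the $s$th largest. This is again a greedy block. If it has fewer than $s$ rows, it contains every nonzero residual, so $\|\widetilde Ae_k\|_2\le\|\widetilde A\Delta\|_2$. Hence (7) holds with $\phi(s)$ at every step. The run in Theorem 4.1(a) with $\alpha=1$ is also a run of this rule. In the range of Corollary 4.2, its worst-case number of steps to halve the error therefore lies between constant multiples of $\kappa^2nd/s^2$ and $\kappa^2nd\ln d/s^2$.

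**Remark 4.4** If $n>2g$, for instance if $n$ is odd, the zero rows can be avoided in Theorem 4.1(a). Replace them and one filler row $\sqrt2f^T$ by rows $c_if^T$, where the $c_i$ are rationally independent and $\sum c_i^2=2$. Disregard these rows when counting collisions. The $p\ge2$ buckets of a clean heavy row $a^T$ then span either $\operatorname{span}\{a\}$ or $\operatorname{span}\{a,f\}$. The error is orthogonal to $f$, so the residuals and the iterates are unchanged.

## 5. Further examples

The first example shows that the count of nonzero residuals in (8) is optimal up to a constant in a polynomial range of block sizes, including its factor $\log d$.

**Example 5.1** Fix $\gamma>0$ and $\alpha\in(0,1]$. Let $n\ge4$ and $nd^\gamma\le s\le d^{-\gamma}\sqrt{nd}$. We construct a matrix for which, with probability $1-o(1)$ as $d\to\infty$, some initial point gives

$$s\le|\tau_0|\le4s,\qquad\|r_1\|_0\ge\frac{\gamma\,nd\ln d}{640\,s}. \tag{11}$$

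Put

$$g=\lfloor n/2\rfloor-1\ge n/5,\quad p=2\lceil s/g\rceil,\quad K=\lceil d^{\gamma/2}\rceil,\quad N=\Big\lfloor\frac{d\ln K}{4p}\Big\rfloor.$$

In each of $g$ orthogonal coordinate planes, take $K$ pairwise nonparallel unit rows and repeat each $p$ times. Call these the *planar rows*. At least two coordinate vectors $f,f'$ remain. Take $N$ copies of $f^T$ and one copy of every other remaining coordinate vector. Zero rows may be added to make the matrix as tall as desired.

There are $o(d)$ nonzero rows. Hence, with probability $1-o(1)$, the row $f'^T$ and at least $N/2$ copies of $f^T$ are alone in their buckets.

The probability that some row of a given plane collides with another planar row is at most $gK^2p^2/d=O(d^{-\gamma})$. Condition on positions of the planar rows for which this does not happen. The $K$ directions of that plane then occupy disjoint sets of $p$ buckets. Call a direction *free* if its buckets contain no copy of $f^T$. For large $d$, this has probability

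$$\pi=(1-p/d)^N\ge\mathrm e^{-2pN/d}\ge K^{-1/2}.$$

Two directions are both free with probability $(1-2p/d)^N\le\pi^2$. By Chebyshev's inequality, the plane has no free direction with probability at most $1/(K\pi)=o(1)$. By Markov's inequality, with probability $1-o(1)$, at least $g/2$ planes have no planar collision and have a free direction.

Choose one free unit vector in each such plane, and let $e_0$ be their sum plus $\alpha^{-1/2}f'+\zeta f$. The chosen directions have absolute residual $1$, and the bucket of $f'^T$ has absolute residual $\alpha^{-1/2}$. For small $\zeta>0$, all other absolute residuals are less than $1$. Thus $\tau_0$ consists of the buckets of the chosen directions and of $f'^T$, and $s\le|\tau_0|\le gp+1\le4s$.

All selected rows are orthogonal to $f$, so $f^Te_1=\zeta$. Therefore $\|r_1\|_0\ge N/2\ge d\ln K/(16p)$, and (11) follows from $p\le20s/n$.

**Example 5.2** The quadratic rate cannot be derived from Lemma 2.2 alone. Let $n=2$, $m=d$ and $s\le\alpha d/4$. Use the heavy and light rows of Theorem 4.1 with

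$$g=1,\qquad p=s,\qquad\ell=d-2s,\qquad\theta^2=\frac{2s}{\alpha\kappa^2d},\qquad\lambda^2=\frac2{\kappa^2}-2\theta^2.$$

Replace $\mathbf S$ by the identity, which has no distortion. At the error $z_{1,k}$, the light rows have squared residual at most $4\mu^{2k}/(\kappa^2d)$, while the threshold is $8\mu^{2k}/(\kappa^2d)$. So every block has exactly $s$ rows, and each step removes at most the fraction $8s/(\alpha\kappa^2d)$ of the squared error.

**Example 5.3** Theorem 3.1 fails if the residuals are divided by the row norms before thresholding, as in [3]. Let $A$ consist of $d$ copies of $(1,0)$ and $d$ copies of $(0,M)$, and let the error be $(1,\zeta)^T$ with $\zeta>0$. A nonzero sketched row has normalized residual $1$ if its second entry is zero, and at most $d/M+\zeta$ otherwise. If $d/M+\zeta<\sqrt\alpha$, the block $\tau$ consists exactly of the rows of the first kind.

For each of the two row types of $A$, the number of buckets containing one row of that type and nothing else is $(\mathrm e^{-2}+o(1))d$ with probability $1-o(1)$, by the bounded differences inequality. Hence $|\tau|\,\nu(\tau)$ is of order $d^2$, whereas (5) would give $O(d\log d)$.

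## 6. Conclusion

For a fixed threshold parameter and a sketch with at least a large multiple of $n^2$ rows, we have determined the worst-case rate of BCSK up to logarithmic factors for block sizes up to about $\sqrt{nd}$. The linear dependence in [6, Theorem 4.2], with $d$ in place of $m$, is nearly optimal for blocks of at most $n$ rows. For larger blocks in this range, it can be improved by a factor of about $s/n$ and no more.

In the range of Example 5.1, the worst-case number of nonzero residuals after a step has exact order $nd\log d/s$. We have not determined whether the factor $\log d$ is also needed in the rate of Corollary 4.2(a).
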